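# The Critical Power of the Extreme Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Extreme Lasso emphasizes extreme observations by raising the residuals to a power $\gamma>2$. We ask how large $\gamma$ can be before variable selection breaks down. Consider $n$ observations, $p$ independent standard Gaussian features, Gaussian noise and $s$ active features, with $\log^2p\le s\le p/2$, $n/s\to\infty$ and $2\le\gamma\le n$. At high signal-to-noise ratio we find the sharp threshold for the regularization path to contain the correct signed support. It is the Lasso threshold $2s\log p$, with $n$ replaced by an explicit effective sample size. When $\log(n/s)\asymp\log p$, the boundary is

$$\frac1{\log(n/s)}=\frac2\gamma+\frac1{2\log p}.$$

Beyond it no penalty level gives the correct signs, however strong the signal. The proof rests on an exact finite-sample law for the dual certificate. We also study a mixture with a polynomially rare component, driven by $n^{o(1)}$ equal-sized coefficients of sufficiently large constant total norm. There, a logarithmic power below the critical one selects exactly the features of the rare component, whereas every $\gamma=o(\log n)$ can fail.

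**MSC:** Primary 62J07; secondary 62J05, 60D05.

**Keywords:** sparse regression, extreme values, support recovery, phase transition, minimum-norm interpolation.

## 1 Introduction

In some regression problems the few largest responses carry the information of interest. Chang, Wang and Allen [1] proposed the Extreme Lasso for such data, combining an $\ell_1$ penalty with the loss $|r|^\gamma$. They gave sufficient conditions for consistency at fixed $\gamma$, under restricted strong convexity and irrepresentability. Their experiments use $\gamma=4,6,8,10$, and they leave the useful range of $\gamma$ for future study.

There is a clear incentive to take $\gamma$ large. A group of $k$ residuals of size $\tau$ outweighs $n$ standard normal residuals only if $k\tau^\gamma$ exceeds roughly $n\,\mathbb E|Z|^\gamma$, where $Z\sim N(0,1)$. For fixed $\gamma$, this forces $\tau$ to grow as a power of $n/k$. On the other hand, a large power lets a few observations determine the gradient, and irrelevant features can correlate with those observations by chance. It is natural to ask at which power this second effect takes over.

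For the squared loss, Wainwright [2] showed that signed support recovery under a standard Gaussian design has the threshold $n=2s\log(p-s)$. For other smooth losses, general sufficient conditions are available [3, 4], but they do not locate a threshold for a growing power. The closest work is by Degraux, Peyré, Fadili and Jacques [5]. For $\gamma\in\{1,2,\infty\}$ and small noise, they reduced support stability to a minimum-norm dual certificate. In their Gaussian simulations, stability deteriorated as $\gamma$ moved away from 2, and the support was never stable at $\gamma=\infty$.

This certificate is a minimum $\ell_q$-norm interpolator, with $q=\gamma/(\gamma-1)$, so a second literature is relevant. For $q=1$, its Euclidean norm was determined by Wang, Donhauser and Yang [6] and refined by Kur and Pathak [7], who used Fleury's facet distribution [8]. Donhauser et al. [9] obtained rates when $q-1$ is at least a constant over the iterated logarithm of the dimension. Upper bounds for non-Gaussian designs appear in [10, 11]. These results do not give the sharp behavior when $q-1$ is of the order of one over the logarithm of the dimension, which is the range that decides our question. In that range the $\ell_\gamma$ norm of a single Gaussian vector is known to change behavior [12, 13], much as the random energy model freezes [14].

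In this paper we determine the threshold for all $2\le\gamma\le n$ at once. We assume a standard Gaussian design, Gaussian noise, high signal-to-noise ratio, $\log^2p\le s\le p/2$ and $n/s\to\infty$. The Extreme Lasso then has the threshold of a Lasso with $N_\gamma(n,s)$ observations. This number decreases exponentially in $\gamma$ at first. Once $\gamma$ exceeds $2\log(n/s)$ by a constant factor, it is only of order $s\log(n/s)$. In particular, if $n\le p$, every power above $(4+\delta)\log(n/s)$ fails. We also exhibit a mixture model in which a logarithmic power is sufficient to find the features behind the extremes, and no power of smaller order is.

Section 2 sets up the problem. Section 3 gives the law of the certificate and the threshold. Section 4 treats the mixture model, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Regression with a Growing Power

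Let $X\in\mathbb R^{n\times p}$ and $\epsilon\in\mathbb R^n$ have independent $N(0,1)$ entries, and let

$$y=X\beta^*+\sigma\epsilon,\qquad\sigma>0.$$

Write $S$ for the support of $\beta^*$, $s=|S|$, $z=\operatorname{sign}\beta_S^*$ and $\beta_{\min}=\min_{j\in S}|\beta_j^*|$. For real $\gamma\ge2$ and $\lambda>0$, the Extreme Lasso solves

$$\min_\beta\ \frac1\gamma\|y-X\beta\|_\gamma^\gamma+\lambda\|\beta\|_1 .$$

We say that it **succeeds** if, for some $\lambda$, the minimizer is unique and has the signs of $\beta^*$, zeros included. It **fails** if no minimizer at any $\lambda$ has these signs.

Put $m=n/s$. Limits are taken with $s,m\to\infty$, and $\gamma$ may vary. Constants $c,C>0$ do not depend on $\gamma$ or the dimensions, but may depend on fixed tolerances such as $\delta$. We abbreviate "with probability tending to one" to w.h.p.

### 2.1 The Effective Sample Size

Let $\phi$ be the standard normal density, and define

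$$M_j(t)=\mathbb E\big[|Z|^je^{-t|Z|^\gamma}\big],\qquad\mu_j=M_j(0).$$

**Definition 2.1 (Effective Sample Size).** Let $t_0$ solve $M_0(t_0)=1-s/n$. Then

$$N=N_\gamma(n,s)=n\,\frac{(\gamma-1)^2M_{\gamma-2}(t_0)^2}{(2\gamma-3)M_{2\gamma-4}(t_0)}.$$

For $\gamma=2$ this equals $n-s$. With $t_0$ replaced by zero it equals $n\mu_\gamma^2/\mu_{2\gamma-2}$, which is $n$ times the classical efficiency of the $\ell_\gamma$ estimator under Gaussian noise. The damping factor accounts for the fit's ability to shrink its largest residuals.

### 2.2 Dual Certificates

Let $G=[X_S,\epsilon]\in\mathbb R^{n\times(s+1)}$, and apply $\psi(r)=|r|^{\gamma-1}\operatorname{sign}r$ coordinatewise. The map $F(u)=G^T\psi(Gu)$ is the gradient of a strictly convex superlinear function almost surely. It is therefore a bijection, and it is positively homogeneous.

For a unit vector $v$, let $u=u(v)$ be the unit vector for which $F(u)$ is a positive multiple of $v$. Define the residual and the certificate by

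$$g=Gu,\qquad w(v)=\psi(g)/\|F(u)\|_2 .$$

Then $G^Tw(v)=v$. By the equality case of Hölder's inequality, $w(v)$ is the solution of this system with smallest $\ell_q$ norm, where $q=\gamma/(\gamma-1)$.

Let $\varphi$ be the angle between $u$ and $v$, and set

$$A=\|g\|_\gamma^\gamma,\qquad\widehat N=\frac{A^2}{\|\psi(g)\|_2^2},\qquad Y=\widehat N\tan^2\varphi .$$

Since $\langle u,F(u)\rangle=A>0$, the angle is acute and

$$\|w(v)\|_2^{-2}=\widehat N+Y.\tag{2.1}$$

## 3 Theoretical Results

We first evaluate $N$. We then derive the exact law of $(g,Y)$, show that $\widehat N$ concentrates around $N$, and deduce the selection threshold.

### 3.1 Behavior of the Effective Sample Size

Define the following functions of $t>0$:

$$\pi=1-M_0,\qquad\kappa=(\gamma-1)tM_{\gamma-2},\qquad\rho=\kappa/\pi,$$
$$W=(2\gamma-3)t^2M_{2\gamma-4},\qquad L=t^{-1/\gamma}.$$

Thus $\pi(t_0)=1/m$ and $N=n\kappa(t_0)^2/W(t_0)$.

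**Lemma 3.1 (Damped Gaussian Moments).** *Uniformly in $\gamma\ge2$:*

*(a) $M_{j+k}\le CL^kM_j$ for $\gamma-2\le j\le3\gamma$ and $0\le k\le2\gamma$.*

*(b) $\rho\le C(1-\pi)^{-2}$.*

*(c) As $\pi\to0$, we have $L^2\ge(2-o(1))\log(1/\pi)$, $\rho\to1$ and $W\le C\kappa/L^2$. Moreover,*

$$W\sim t^2M_{2\gamma-2}+(\gamma-1)t^3M_{3\gamma-4},\qquad0\le\frac{d\log W}{d\log\pi}\le C.$$

Part (c) implies that $N\ge cs\log m$.

**Lemma 3.2 (Three Regimes).** *As $m\to\infty$:*

*(a) If $\gamma\le\log m$, then $N\sim n\mu_\gamma^2/\mu_{2\gamma-2}$.*

*(b) If $\gamma/\log m\to\nu\in(0,2)$, then $N/s=m^{\omega+o(1)}$, where*

$$\omega=\begin{cases}1-\nu\log2,&\nu\le2/(1+\log2),\\[2pt] \frac\nu2e^{2/\nu-1}-1,&\text{otherwise.}\end{cases}$$

*(c) Uniformly in $\gamma\ge2$,*

$$\frac{s\log m}{N}=\Big(1-\frac{2\log m}\gamma\Big)_++o(1).$$

### 3.2 The Law of the Certificate

**Theorem 3.1 (Exact Law).** *Let $n\ge s+1\ge2$ and $\gamma\ge2$, and fix a unit vector $v$. Let $\mathbb P_t$ be the following law of $(g,Y)$.*

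- *The coordinates of $g$ are independent, with densities proportional to $|x|^je^{-t|x|^\gamma}\phi(x)$. Here $j=\gamma$ for the first coordinate, $j=\gamma-2$ for the next $s$, and $j=0$ for the rest.*
- *Given $g$, the variable $Y$ follows a mixture of $\chi_s^2$ and $\chi_{s+2}^2$. The weights, specified in the proof, depend only on $g$.*

*Let $f_B$ be the $\mathrm{Beta}(s+1,n-s)$ density, and put*

$$Q(dt,dg,dY)=\rho(t)^sf_B(\pi(t))\,\pi'(t)\,dt\ \mathbb P_t(dg,dY).$$

*Then every measurable $f\ge0$ that is symmetric in the coordinates of $g$ satisfies*

$$\mathbb Ef(g,Y)=\int f(g,Y)\,\big(1+Y/\widehat N\big)^{-(s+1)/2}\,dQ.\tag{3.1}$$

The formula is of Kac–Rice type [15], and it plays the role that the facet distribution of [8] plays at $q=1$. Apart from one explicit factor, it expresses the residual as a mixture of product measures.

**Theorem 3.2 (Concentration).** *Fix $\delta\in(0,1)$. For any sequence $\gamma\ge2$ and all sufficiently large $s,m$:*

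*(a) $\mathbb P(|Y/s-1|>\delta)\le e^{-cs}$.*

*(b) $\mathbb P(\widehat N>(1+\delta)N)\le C\exp(-cs^2\log m/N)$.*

*(c) If $x\le(1-\delta)N$ and $x=o(s^2\log m)$, then $\mathbb P(\widehat N<x)\to0$.*

**Corollary 1.** *Suppose $N=o(s^2\log m)$, and let $\bar\beta$ minimize $\|y-X_S\beta\|_\gamma$. Then $s\|w(v)\|_2^2$ and $\|\bar\beta-\beta_S^*\|_2^2/\sigma^2$ both equal $(1+o_P(1))s/N$. In particular, if $\gamma\ge(2+\delta)\log m$, both equal*

$$(1+o_P(1))\Big(\frac1{\log m}-\frac2\gamma\Big).$$

For $\gamma\gg\log m$ this agrees with the constant found for $q=1$ in [6, 7]. The corollary concerns interpolation of pure noise, whereas [6, 7, 9] also allow a sparse signal.

### 3.3 Model Selection Consistency

For $|\alpha|<\pi/2$, let $v_\alpha=(z\cos\alpha/\sqrt s,\ \sin\alpha)$. Parts (a) and (b) below adapt the primal-dual witness argument [2, 5].

**Lemma 3.3 (Certificates along the Path).**

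*(a) Unless the Extreme Lasso fails, $\|X_{S^c}^Tw(v_\alpha)\|_\infty\le\cos\alpha/\sqrt s$ for some $\alpha$.*

*(b) Suppose this inequality is strict at some $\alpha$, and let $u=u(v_\alpha)$. If $u_{s+1}>0$ and $\beta_S^*-\sigma u_{1:s}/u_{s+1}$ has signs $z$, then the Extreme Lasso succeeds.*

*(c) If the smallest singular value of $G$ is at least $\sqrt n/2$, then for unit vectors with $\|v-v'\|_2\le1$,*

$$\|w(v)-w(v')\|_2\le8\sqrt{\gamma\|v-v'\|_2}.$$

**Theorem 3.3 (Sharp Threshold).** *Let $p\to\infty$, $\log^2p\le s\le p/2$, $n/s\to\infty$ and $2\le\gamma\le n$. Fix $\delta\in(0,1)$.*

*(a) If $N\ge(1+\delta)\,2s\log p$ and $\beta_{\min}\ge C_\delta\sigma/\sqrt s$, the Extreme Lasso succeeds w.h.p.*

*(b) If $N\le(1-\delta)\,2s\log p$, it fails w.h.p., whatever the values of $\beta_S^*$ and $\sigma$.*

Substituting Lemma 3.2 gives the answer to our question.

**Corollary 2 (Critical Power).** *In the setting of Theorem 3.3, assume $\sqrt s\,\beta_{\min}/\sigma\to\infty$.*

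*(a) For $\gamma\le\log(n/s)$, the sharp threshold is $n=2(\mu_{2\gamma-2}/\mu_\gamma^2)\,s\log p$.*

*(b) Suppose $\log(n/s)/\log p\to a\in(0,\infty)$ and $\gamma/\log p\to\nu\in[0,\infty]$. The Extreme Lasso succeeds w.h.p. if $1/a<2/\nu+1/2$, and fails w.h.p. if $1/a>2/\nu+1/2$.*

For $\gamma=4,6,8,10$, part (a) multiplies the Lasso's sample size by about $1.67$, $4.2$, $12.3$ and $38.6$. In part (b), when $a<2$, the critical power is asymptotic to

$$\gamma^*=\frac{4\log(n/s)\,\log p}{2\log p-\log(n/s)}.$$

For $\gamma\gg\log p$, the threshold becomes $n=s\,p^{2+o(1)}$. This is consistent with the lack of support stability observed at $\gamma=\infty$ in [5]. Finally, Lemma 3.2(c) and Theorem 3.3(b) give failure whenever $n\le p$ and $\gamma\ge(4+\delta)\log(n/s)$.

## 4 Mixture Model Study

We now show that logarithmic powers are needed for the method's intended task. The model is a variant of the mixture simulated in [1]. Here the extremes come from a rare regime with large coefficients, and the predictors have no added spikes.

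Keep the Gaussian design, and let $R$ be a fixed set of $n_1$ rows that the estimator does not know. On these rows,

$$y_i=x_i^T\beta^*+\epsilon_i,\qquad\beta_S^*=\tau z/\sqrt s .$$

The other rows are called ordinary. The Extreme Lasso is fitted to all $n$ rows, and success still refers to the signs of $\beta^*$.

**Theorem 4.1 (Selecting the Features behind the Extremes).** *Let $n_1=n^{a+o(1)}$ with $0<a<1$, let $p=n^{b+o(1)}$ with $b>0$, and let $\log^2p\le s=n^{o(1)}$.*

*(a) Suppose $\gamma\sim\nu\log n$, with $0<\nu<\infty$ and $1/a<2/\nu+1/(2b)$. There is $\tau_0(a,b,\nu)$ with the following property. For each fixed $\tau\ge\tau_0$, w.h.p. the Extreme Lasso succeeds for every choice of ordinary responses with $|y_i|\le2\sqrt{\log n}$.*

*(b) Suppose $\gamma=o(\log n)$ and $\tau$ is fixed. If $y_i=x_{ij_0}$ on the ordinary rows for some $j_0\notin S$, then the Extreme Lasso fails w.h.p.*

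The ordinary responses in (b) satisfy the bound in (a) w.h.p., so both parts apply to the same data. In (a), the ordinary responses may depend on the features in any way, and the extremes exceed them only by a constant factor.

## 5 Discussion

In the Gaussian linear model, the cost of emphasizing extremes is summarized by $N_\gamma(n,s)$, and selection breaks down at an explicit logarithmic power. In the mixture model, the same order of $\gamma$ is needed to find extremes of constant relative size.

The results have several limits. They concern signed supports and the existence of a good $\lambda$, not a rule for choosing it. They are asymptotic and involve logarithms, so $\gamma^*$ is only a rough guide at moderate sample sizes. In Theorem 4.1 we use equal coefficient sizes, and we have not proved that the upper limit on $\nu$ is necessary when ordinary rows are present.

Gaussian noise is also essential to our argument, because it lets us treat $\epsilon$ as one more column of the design. Lighter tails can favor large powers, as for the Chebyshev Lasso under uniform noise [16]. The threshold under the Subbotin errors of [1] remains open.

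## Appendix A Proofs for Section 3

To prove a limit uniformly in $\gamma$, it suffices to consider sequences along which $\gamma$ is bounded or tends to infinity.

### A.1 Lemma 3.1

Integration by parts gives

$$(j+1)M_j=M_{j+2}+\gamma tM_{j+\gamma}.\tag{A.1}$$

(a) Under the density proportional to $r^je^{-tr^\gamma}$ on $(0,\infty)$, the increasing function $r^k$ and the decreasing function $\phi(r)$ are negatively correlated. Hence

$$\frac{M_{j+k}}{M_j}\le L^k\,\frac{\Gamma((j+k+1)/\gamma)}{\Gamma((j+1)/\gamma)}\le CL^k .$$

(b) Since $(\phi(r)/r)'=-(1+r^{-2})\phi(r)$, another integration by parts gives

$$\rho=(1-1/\gamma)(1+I/\pi),\qquad I=\mathbb E\big[Z^{-2}(1-e^{-t|Z|^\gamma})\big].$$

Let $0<K\le L/2$. Splitting at $|Z|=K$ gives $I\le tK^{\gamma-2}+\pi/K^2$. Also $\pi\ge\frac12t(2K)^\gamma\,\mathbb P(|Z|\ge2K)$. Thus

$$\frac I\pi\le K^{-2}\Big(1+\frac{2^{1-\gamma}}{\mathbb P(|Z|\ge2K)}\Big).\tag{A.2}$$

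Take $K=\min(1,L/2)$. Since $1-\pi=M_0\le\min(1,L)\le2K$, part (b) follows.

(c) The bound on $L$ follows from $\pi\ge(1-e^{-1})\mathbb P(|Z|\ge L)$. If $\gamma\to\infty$, then (A.2) with arbitrarily large fixed $K$ gives $\rho\to1$. If $\gamma$ is bounded, then $t\to0$ and $\kappa\sim t\mu_\gamma\sim\pi$.

Part (a) gives $W/\kappa\le2tM_{2\gamma-4}/M_{\gamma-2}\le C/L^2$. By (A.1),

$$W=t^2M_{2\gamma-2}+\gamma t^3M_{3\gamma-4}.$$

The term $t^3M_{3\gamma-4}$ is at most $W/\gamma$, and it is $O(tW)$ for bounded $\gamma$. It is therefore $o(W)$, which gives the stated equivalence.

Finally, put $\ell^2=\min(\gamma,L^2)$. By (A.1) and part (a),

$$\gamma t(\log W)'=3+\frac{M_{2\gamma-2}}{M_{2\gamma-4}}\in[0,C\ell^2],\qquad\gamma t(\log\pi)'=\frac{\gamma\rho}{\gamma-1}\frac{M_\gamma}{M_{\gamma-2}}.$$

Consider the measure $r^{\gamma-2}e^{-r^2/2-tr^\gamma}dr$. The ratio of its masses on $[0,e^{-3}\ell]$ and $[0,\ell]$ is at most $e^{-3(\gamma-1)+\gamma/2+1}\le e^{-1}$. Hence $M_\gamma/M_{\gamma-2}\ge c\ell^2$, and the derivative bound follows. $\square$

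### A.2 Lemma 3.2

All quantities are evaluated at $t_0$. Lemma 3.1 gives $s/N\sim W/\kappa$.

(a) Stirling's formula gives

$$\frac{\mu_{2\gamma}}{\mu_\gamma^2}\le C2^\gamma,\qquad\frac{\mu_{3\gamma}}{\mu_\gamma\mu_{2\gamma}}\le C(2.6)^\gamma .$$

Both are $o(m)$. From $\pi(t)\ge t\mu_\gamma-t^2\mu_{2\gamma}/2$ we get $t_0\le2/(m\mu_\gamma)$. For $j\le2\gamma$, log-convexity of the moments then gives

$$1\ge M_j/\mu_j\ge1-t_0\mu_{3\gamma}/\mu_{2\gamma}\to1 .$$

Now use $(\gamma-1)\mu_{\gamma-2}=\mu_\gamma$ and $(2\gamma-3)\mu_{2\gamma-4}=\mu_{2\gamma-2}$.

(b) The inequality $1/m\le t_0\mu_\gamma$ and Lemma 3.1 give $\gamma<L^2=O(\log m)$. For $k=1,2$,

$$t^kM_{k(\gamma-2)}=L^{-2k}\,\mathbb E\big[|Z/L|^{k(\gamma-2)}e^{-|Z/L|^\gamma}\big]=m^{o(1)}\max_{0\le r\le L}(r/L)^{k\gamma}e^{-r^2/2}.$$

Indeed, the region $|Z|>L$ contributes at most $Ce^{-L^2/2}$ to the expectation. On $|Z|\le L$ the damping factor lies in $[e^{-1},1]$. A unit interval to the left of the maximizer gives the lower bound.

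For $k=1$, the relation $\kappa\sim1/m$ becomes $(\gamma/(eL^2))^{\gamma/2}=m^{-1+o(1)}$. Hence $L^2/\gamma\to e^{2/\nu-1}$.

For $k=2$, the maximizer satisfies $r^2=\min(2\gamma,L^2)$. This gives $W=2^\gamma m^{-2+o(1)}$ if $e^{2/\nu-1}\ge2$, and $W=m^{o(1)}e^{-L^2/2}$ otherwise. These are the two stated cases.

(c) Bounded $\gamma$ is covered by (a). Let $\gamma\to\infty$, and pass to a subsequence with $\theta:=L^2/\gamma\to\theta_0\in[0,\infty]$. Substituting $x=t|Z|^\gamma$ gives

$$\frac{L^2W}\kappa=\frac{2\gamma-3}{\gamma-1}\cdot\frac{\int_0^\infty x^{1-2/\gamma}h(x)\,dx}{\int_0^\infty h(x)\,dx},\qquad h(x)=x^{-1/\gamma}e^{-x-\frac{\theta\gamma}2(x^{2/\gamma}-1)}.$$

We have $\frac\gamma2(x^{2/\gamma}-1)\ge\log x$, with equality in the limit. If $\theta_0<1$, dominated convergence shows that the ratio of integrals tends to $\Gamma(2-\theta_0)/\Gamma(1-\theta_0)=1-\theta_0$. The ratio decreases in $\theta$, so it tends to zero if $\theta_0\ge1$. Thus

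$$sL^2/N\to2(1-\theta_0)_+.$$

With $\ell^2=\min(\gamma,L^2)$, the function $r^\gamma\phi(r)$ increases on $[0,\ell]$. Therefore

$$1/m\le\mathbb E\min(1,|Z/\ell|^\gamma)\le2\ell\phi(\ell)+\mathbb P(|Z|>\ell).$$

Together with Lemma 3.1, this gives $\ell^2\le(2+o(1))\log m\le(1+o(1))L^2$.

If $\theta_0<1$, then $L^2\sim2\log m$ and the claim follows. If $\theta_0\ge1$, then $\gamma\le(2+o(1))\log m$, and both sides of the claim tend to zero. $\square$

### A.3 Theorem 3.1

The map $u\mapsto F(u)/\|F(u)\|_2$ is almost surely a $C^1$ bijection of the sphere. The map $F$ is homogeneous of degree $\gamma-1$, with derivative $G^TDG$, where $D=\operatorname{diag}((\gamma-1)|(Gu)_i|^{\gamma-2})$. Comparing volumes in polar coordinates shows that the Jacobian on the sphere is

$$J(u)=\frac{\det(G^TDG)}{(\gamma-1)\|F(u)\|_2^{s+1}}.$$

By rotational invariance, the left side of (3.1) does not depend on $v$. Average over $v$, change variables to $u$, and use invariance again to set $u=e_1$. The result is $\mathbb E[fJ(e_1)]$, where now $G=[g,H]$ is standard Gaussian.

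Put $B=\|\psi(g)\|_2$ and $\xi=H^T\psi(g)/B$. Given $g$, we have

$$H=H_\perp+\psi(g)\xi^T/B,$$

where $\xi\sim N(0,I_s)$ is independent of $H_\perp$. Since $F(e_1)=(A,B\xi)$,

$$Y=\|\xi\|_2^2,\qquad\|F(e_1)\|_2^2=A^2(1+Y/\widehat N).$$

The determinant is the squared norm of the wedge product of the columns of $D^{1/2}G$. Rotate the columns of $H$ so that $\xi=\sqrt Y e_1$. The wedge product is then affine in $\sqrt Y$. In its squared norm, the cross term is odd in the first column of $H_\perp$. Hence

$$\mathbb E[\det(G^TDG)\mid g,\xi]=a_0(g)+a_1(g)Y,\qquad a_0,a_1\ge0.$$

Weighting the $\chi_s^2$ law by this function gives a mixture of $\chi_s^2$ and $\chi_{s+2}^2$, with weights proportional to $a_0$ and $sa_1$.

For a set $T$ of $s+1$ rows, $\mathbb E[\det(G_T)^2\mid g]=s!\,\|g_T\|_2^2$. The Cauchy–Binet formula therefore gives

$$\frac{\mathbb E[\det(G^TDG)\mid g]}{(\gamma-1)A^{s+1}}=\frac{s!}{A^{s+1}}\sum_{j=1}^n|g_j|^\gamma\sum_{|T|=s,\ j\notin T}\ \prod_{i\in T}D_{ii}.$$

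By symmetry, the $n\binom{n-1}s$ terms contribute equally. Substitute

$$s!\,A^{-s-1}=\int_0^\infty t^se^{-tA}\,dt.\tag{A.3}$$

The integrand now factorizes over the coordinates of $g$. Normalizing the factors produces $\mathbb P_t$, with weight

$$n\binom{n-1}s\kappa^sM_0^{n-s-1}M_\gamma=\rho^sf_B(\pi)\,\pi' .\qquad\square$$

### A.4 Theorem 3.2

Fix $\eta>0$, small in terms of $\delta$, and let $\mathcal T=\{t:|m\pi(t)-1|\le\eta\}$.

*Step 1: localizing $t$.* The $Q$-density of $P=n\pi(t)$ is at most

$$\rho^s\,\frac{P^s}{s!}\,(1-P/n)^{n-s-1}.$$

For fixed $K$ and $P\le Ks$, Lemma 3.1(c) bounds this by $e^{o(s)}P^se^{-P}/s!$. For every $P$, Lemma 3.1(b) bounds it by $C^sP^se^{-P/2}/s!$. The latter has integral at most $e^{-s}$ over $P>Ks$ if $K$ is large. Gamma tail bounds now give $Q(t\notin\mathcal T)\le e^{-cs}$.

In particular, the total mass $|Q|$ is finite. By (3.1), $|Q|\ge1$. Let $\bar Q=Q/|Q|$. By (A.3), $tA$ has the $\mathrm{Gamma}(s+1,1)$ law under $\bar Q$. Thus, outside $\bar Q$-probability $e^{-cs}$,

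$$t\in\mathcal T,\qquad|tA/s-1|\le\eta.\tag{A.4}$$

*Step 2: concentration under $\bar Q$.* Put $U_i=t^2|g_i|^{2\gamma-2}$, so that $\widehat N=(tA)^2/\sum_iU_i$. For $t\in\mathcal T$, Lemma 3.1(c) gives $L^2\ge\log m$ and

$$\sum_{i\ge2}\mathbb E_tU_i=\frac s\kappa(\gamma-1)t^3M_{3\gamma-4}+\frac{n-s-1}{M_0}t^2M_{2\gamma-2}=(1+O(\eta))\,nW(t_0)=(1+O(\eta))\frac{s^2}N.$$

Lemma 3.1(a), with $k=2\gamma-2$, gives

$$\mathbb E_tU_1\le\frac C{\log m},\qquad\mathbb E_tU_i^2\le\frac{C\,\mathbb E_tU_i}{\log m}\quad(i\ge2).$$

Let $x\le(1-\delta)N$. On (A.4), the event $\widehat N<x$ requires $\sum_iU_i$ to exceed $\sum_{i\ge2}\mathbb E_tU_i$ by at least $\delta s^2/(2x)$. Markov's inequality for $U_1$ and Chebyshev's inequality for the other terms give

$$\bar Q(\widehat N<x)\le\frac{Cx}{s^2\log m}+e^{-cs}.\tag{A.5}$$

For the other tail, independent nonnegative variables satisfy [17]

$$\mathbb P\Big(\sum U_i\le\sum\mathbb EU_i-d\Big)\le\exp\Big(-\frac{d^2}{2\sum\mathbb EU_i^2}\Big).$$

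Apply this to the indices $i\ge2$, with $d=c\delta s^2/N$. Since $N\ge cs\log m$, the exceptional probability in (A.4) can be absorbed, and

$$\bar Q(\widehat N>(1+\delta)N)\le C\exp(-cs^2\log m/N).\tag{A.6}$$

*Step 3: restoring the factor in (3.1).* Let $\Theta_j(x)=\mathbb E(1+\chi_j^2/x)^{-(s+1)/2}$. This increases in $x$ and decreases in $j$. The conditional mean of the factor, given $(t,g)$, lies between $\Theta_{s+2}(\widehat N)$ and $\Theta_s(\widehat N)$. Therefore

$$\mathbb P(\widehat N<x)\le\Theta_s(x)\,Q(\widehat N<x),\qquad1\ge\Theta_{s+2}(x)\,Q(\widehat N\ge x).\tag{A.7}$$

Jensen's inequality gives $\Theta_j(x)\ge e^{-j(s+1)/(2x)}$. Also $\Theta_{s+2}\ge\Theta_s\Theta_2$, because $1+d+d'\le(1+d)(1+d')$ for $d,d'\ge0$. Hence

$$\mathbb P(\widehat N<x)\le e^{(s+1)/x}\,\frac{\bar Q(\widehat N<x)}{\bar Q(\widehat N\ge x)}.$$

In (c) we may assume $x\ge s$, so (c) follows from (A.5).

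Next take $x=\min(N/2,\ c_0s^2\log m)$ with $c_0$ small. Then (A.5) gives $\bar Q(\widehat N\ge x)\ge1/2$, and (A.7) yields

$$|Q|\le Ce^{Cs^2/N}=e^{o(s)}.$$

By (3.1), the probability of any event determined by $(\widehat N,Y)$ is at most $|Q|$ times its $\bar Q$-probability. Chi-square tail bounds now give (a). Since $\log m\to\infty$, (A.6) gives (b). $\square$

### A.5 Corollary 1

Theorem 3.2 gives $\widehat N/N\to1$ and $Y/s\to1$ in probability. As $N/s\to\infty$, the claim about $w$ follows from (2.1).

The normal equations for $\bar\beta$ say that $(\beta_S^*-\bar\beta,\sigma)$ is a positive multiple of $u(e_{s+1})$. Thus $\|\bar\beta-\beta_S^*\|_2^2/\sigma^2=\tan^2\varphi=Y/\widehat N$.

If $\gamma\ge(2+\delta)\log m$, Lemma 3.2(c) gives the stated formula for $s/N$. It also gives $N=O(s\log m)$, so the hypothesis holds. $\square$

### A.6 Lemma 3.3

A vector $\hat\beta$ with the signs of $\beta^*$ has residual $r=G(\beta_S^*-\hat\beta_S,\sigma)$. It is a minimizer exactly when

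$$X_S^T\psi(r)=\lambda z,\qquad\|X_{S^c}^T\psi(r)\|_\infty\le\lambda.$$

The first condition says that $\psi(r)=k\,w(v_\alpha)$ for some $\alpha$ and $k>0$, with $\lambda=k\cos\alpha/\sqrt s$. This proves (a).

In (b), the proposed vector has residual $\sigma Gu/u_{s+1}$, so it satisfies both conditions for a suitable $\lambda$. All minimizers have the same residual by strict convexity. The strict inequality forces them to vanish off $S$, and $X_S$ has full column rank. This gives uniqueness.

For (c), put $d=\|v-v'\|_2$. The matrix $E=G(G^TG)^{-1}$ has norm at most 2 from $\ell_2$ to $\ell_q$. Minimality gives $\|w(v)\|_q\le2$ and $\|w(v')\|_q\le\|w(v)\|_q+2d$. The vector $\tilde w=w(v')+E(v-v')$ solves $G^T\tilde w=v$, and $\|\tilde w\|_q\le\|w(v)\|_q+4d$.

For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [18]. Hence

$$\frac{\|\tilde w-w(v)\|_q^2}{\gamma-1}\le\|\tilde w\|_q^2-\|w(v)\|_q^2\le32d.$$

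Therefore $\|w(v)-w(v')\|_2\le\sqrt{32\gamma d}+2d\le8\sqrt{\gamma d}$. $\square$

### A.7 Theorem 3.3 and Corollary 2

Given $G$, the variables $X_j^Tw(v)$, $j\notin S$, are independent $N(0,\|w(v)\|_2^2)$.

(a) Fix $\alpha>0$ with $(1+\delta/2)\cos^2\alpha>1$, and put $x=(2+\delta)s\log p$. Since $\log p\le\sqrt s$, Theorem 3.2 gives $\widehat N\ge x$ and $Y\le2s$ w.h.p. On this event, (2.1) gives

$$\mathbb P\big(\|X_{S^c}^Tw\|_\infty\ge\cos\alpha/\sqrt s\ \big|\ G\big)\le2p\,e^{-x\cos^2\alpha/(2s)}\to0.\tag{A.8}$$

Invariance under rotations fixing $v_\alpha$ shows that $u/\cos\varphi=v_\alpha+\zeta\tan\varphi$, with $\zeta$ uniform on the unit sphere of $v_\alpha^\perp$. The spherical cap bound gives $\|\zeta\|_\infty\le3\sqrt{\log s/s}$ w.h.p. Also $\tan^2\varphi=Y/\widehat N\le1/\log p$. Thus, w.h.p.,

$$\|u/\cos\varphi-v_\alpha\|_\infty\le3\sqrt{\frac{\log s}{s\log p}}\le\frac3{\sqrt s}.\tag{A.9}$$

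It follows that $u_{s+1}>0$ and $\|u_{1:s}\|_\infty/u_{s+1}\le8/(\sqrt s\sin\alpha)$. Lemma 3.3(b) applies with $C_\delta=9/\sin\alpha$.

(b) Since $cs\log m\le N\le2s\log p$, we have $\log n=O(\log p)$. Take a grid of at most $4n^4$ angles with spacing at most $n^{-4}$. At each grid point, Theorem 3.2 and (2.1) give

$$\|w\|_2^{-2}\le(1-\delta/2)\,2s\log p,$$

except with probability $Ce^{-c\log p\log m}+e^{-cs}$. Here we used $s\ge\log^2p$. This probability is $o(n^{-4})$.

Given that bound, the conditional probability that $\|X_{S^c}^Tw\|_\infty\le(1+\delta/8)/\sqrt s$ is at most

$$\Big[1-\mathbb P\big(Z^2>(1-\delta/4)\,2\log p\big)\Big]^{p/2}\le e^{-p^{\delta/5}}=o(n^{-4}).$$

So w.h.p. $\|X_{S^c}^Tw\|_\infty>(1+\delta/8)/\sqrt s$ throughout the grid.

W.h.p. all columns of $X$ have norm at most $2\sqrt n$, and the smallest singular value of $G$ is at least $\sqrt n/2$. By Lemma 3.3(c) and $\gamma\le n$, moving to the nearest grid point changes $\|X_{S^c}^Tw\|_\infty$ by at most $16/n=o(s^{-1/2})$. The norm therefore exceeds $1/\sqrt s$ at every angle, and Lemma 3.3(a) gives failure.

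Corollary 2(a) follows from Lemma 3.2(a). For Corollary 2(b), Lemma 3.2(c) gives $s\log p/N\to(1/a-2/\nu)_+$, which is to be compared with $1/2$. $\square$

## Appendix B Proofs for Section 4

We use nets of mesh $n^{-2}$ on spheres of dimension at most $s$. They have $\exp(n^{o(1)})$ points. W.h.p. the rows of $[X_S,X_{j_0},\epsilon]$ have norm $n^{o(1)}$, the columns of $X$ have norm at most $2\sqrt n$, and $\|X_S\|_{\rm op}\le2\sqrt n$. We work on these events.

### B.1 Theorem 4.1(a)

*Step 1: the rare rows alone.* Use $G=[X_{R,S},\epsilon_R]$. By Lemma 3.2(c), $N_\gamma(n_1,s)\ge(1+\delta)2s\log p$ for some $\delta=\delta(a,b,\nu)\in(0,1)$. Define $\alpha$ by $\cot\alpha=\tau-1$, and take $\tau_0$ so large that $(1+\delta/2)\cos^2\alpha>1$.

Since $\log s=o(\log p)$, the first bound in (A.9) is $o(s^{-1/2})$. Consequently, w.h.p. and uniformly over coordinates,

$$\beta^\circ:=\beta_S^*-u_{1:s}/u_{s+1}=(z+o(1))/\sqrt s,\qquad1/u_{s+1}\ge\tau/2 .$$

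The residual on $R$ is $r=Gu/u_{s+1}$. The estimate (A.8) remains valid with $\cos\alpha$ slightly reduced. So there are a fixed $\delta'>0$ and a $\lambda>0$ with

$$X_{R,S}^T\psi(r)=\lambda z,\qquad\|X_{R,S^c}^T\psi(r)\|_\infty\le(1-\delta')\lambda .$$

Since $\|w\|_2^{-2}\ge2s\log p$, we also have $\lambda\ge\|\psi(r)\|_2\ge\|r\|_\infty^{\gamma-1}$.

The vector $\beta^\circ$ is independent of the ordinary rows of $X$, and its norm tends to 1. Hence w.h.p. $|x_{i,S}^T\beta^\circ|\le2\sqrt{\log n}$ on all ordinary rows. Their residuals at $\beta^\circ$ are then at most $4\sqrt{\log n}$ in absolute value, for every admissible response.

*Step 2: curvature.* Fix unit vectors $u'$ and $\Delta$. A rare row satisfies

$$|G_iu'|\ge\sqrt{a\log n}+1,\qquad|x_{i,S}^T\Delta|\ge2/n$$

with probability at least $n^{-a/2-o(1)}$. The probability that no rare row does is at most $\exp(-n^{a/2-o(1)})$.

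Put $h=\frac\tau2\sqrt{a\log n}$. A union bound over the nets shows that w.h.p., for every $\Delta\in\mathbb R^s$, some $i\in R$ has

$$|r_i|\ge h,\qquad|x_{i,S}^T\Delta|\ge\|\Delta\|_2/n.\tag{B.1}$$

Increase $\tau_0$ so that $(5\sqrt{\log n}/h)^{\gamma-2}\le n^{-10}$ for large $n$. This is possible because $\gamma\sim\nu\log n$.

*Step 3: adding the ordinary rows.* Let $\tilde\beta$ minimize $\frac1\gamma\|y-X_S\beta\|_\gamma^\gamma+\lambda z^T\beta$, using all rows, and put $\Delta=\tilde\beta-\beta^\circ$. The ordinary part of the loss is convex, and its gradient at $\beta^\circ$ has norm at most

$$2n(4\sqrt{\log n})^{\gamma-1}\le n^{-8}h^{\gamma-2}.$$

The rest of the objective is stationary at $\beta^\circ$. Convexity of $x\mapsto x^{\gamma/2}$ gives, for real $k$ and $d$,

$$\tfrac1\gamma|k+d|^\gamma-\tfrac1\gamma|k|^\gamma-\psi(k)d\ge\tfrac12|k|^{\gamma-2}d^2 .$$

Comparing the objective at $\tilde\beta$ and $\beta^\circ$, and using (B.1), yields

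$$0\ge\tfrac12h^{\gamma-2}n^{-2}\|\Delta\|_2^2-n^{-8}h^{\gamma-2}\|\Delta\|_2 .$$

Thus $\|\Delta\|_2\le2n^{-6}$. So $\tilde\beta$ has signs $z$, and each residual moves by at most $n^{-5}$.

On a rare row, the value of $\psi$ changes by at most $2\gamma n^{-5}\|r\|_\infty^{\gamma-1}\le n^{-4}\lambda$. On an ordinary row, its absolute value is at most $(5\sqrt{\log n})^{\gamma-1}\le n^{-4}\lambda$. Every gradient coordinate off $S$ is therefore at most $(1-\delta'+2n^{-3})\lambda<\lambda$ in absolute value. As in A.6, the vector $\tilde\beta$, extended by zeros, is the unique minimizer. $\square$

### B.2 Theorem 4.1(b)

Write $y=X_{j_0}+e$. The vector $e$ is supported on $R$, where its entries are independent $N(0,\tau^2+2)$. Suppose a minimizer $\hat\beta$ has the signs of $\beta^*$, and let $r$ be its residual. The optimality conditions and Hölder's inequality give

$$\|r\|_\gamma^\gamma=\psi(r)^Ty-\lambda\|\hat\beta\|_1\le\lambda+\|r\|_\gamma^{\gamma-1}\|e\|_\gamma,\qquad\lambda s\le\|r\|_\gamma^{\gamma-1}\|X_Sz\|_\gamma .$$

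Since $\mu_\gamma^{1/\gamma}\le\sqrt\gamma$ and $(n_1/n)^{1/\gamma}\to0$, it follows that

$$\|r\|_\gamma\le\|X_Sz\|_\gamma/s+\|e\|_\gamma=o_P(\sqrt\gamma\,n^{1/\gamma}).$$

This upper bound does not involve $\lambda$.

For a fixed unit vector $u'$, count the ordinary rows with $|(x_{ij_0},x_{i,S}^T)u'|\ge\sqrt\gamma+1$. The count is binomial with mean at least $ne^{-C\gamma}=n^{1-o(1)}$. By Chernoff's bound and the net, w.h.p. every unit $u'$ has at least $ne^{-C\gamma}/2$ ordinary rows on which this absolute value is at least $\sqrt\gamma$.

The ordinary residuals are obtained from the vector $(1,-\hat\beta_S)$, whose norm is at least 1. Hence $\|r\|_\gamma\ge c\sqrt\gamma\,n^{1/\gamma}$, which contradicts the upper bound. $\square$
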